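# Attaining the Diameter Benchmark with Any Fixed Mixing Matrix via Layered Rescaling

Claude

*Autonomous unpublished manuscript*

## Abstract

A gossip method communicates only by multiplying with a mixing matrix $W$, and the best known rates of such methods scale with the square root of the inverse spectral gap $\tau_W$. You and Pu showed that tree routing attains the diameter benchmark with one exchange per update, and left open the minimax complexity when $W$ must be used. We show that this restriction does not prevent attaining the benchmark. Suppose that one agent is designated and that the network size $n$ and diameter $D$ are known. In exact arithmetic, with one vector per agent passed through $W$ in each round, the agents compute an exact average in $2D$ rounds. They find an $\varepsilon$-stationary point of a smooth stochastic nonconvex objective in
$$O\Big(\frac{\Delta L\sigma^2}{nB\varepsilon^4}+\frac{\Delta LD}{\varepsilon^2}\Big)$$
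rounds. This holds for every irreducible nonnegative $W$, and a symmetric $W$ need not be known.

We then determine, up to constants, the smallest inverse gap compatible with $n$ and $D$. For gap budgets $\tau$ at least a constant multiple of this threshold, zero-respecting methods, and small $\varepsilon$, the minimax network factor is $\min\{D,\sqrt\tau\}$ up to $O(\log(6n/D))$. The logarithm disappears when $\tau\ge D^2$, and also for exact gradients at high accuracy. Finally, for symmetric $W$, small weights require only logarithmically many bits of precision, and weights that fluctuate by a constant factor add only a logarithm to $D$.

## 1 Introduction

We study $n$ agents on a connected graph $\mathcal G$ that jointly solve
$$\min_{x\in\mathbb R^p}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where agent $i$ can only sample stochastic gradients of $f_i$. In most decentralized methods, the sole means of communication is a mixing matrix $W$ supported on $\mathcal G$. Agent $j$ supplies a vector $y_j$, and agent $i$ reads $\sum_jW_{ij}y_j$.

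Two benchmarks exist for problem (1). If agents may address their neighbors individually, the worst-case communication cost of an optimization step is the diameter $D$ [1, 2]. If they must use $W$, accelerated gossip pays about $\sqrt{\tau_W}$, and this is commonly called optimal [2, 3, 4]. The two can be far apart. On the balanced double-star with Metropolis weights, $D=3$ and $\sqrt{\tau_W}=\Theta(n)$ [1].

You and Pu [1, Section 3.2] observed that the spectral lower bound of [2] is witnessed by a graph with $D=\Theta(\sqrt{\tau_W})$, so it cannot separate the two quantities. They formulated a minimax problem in which $n$, $D$ and the gap are prescribed independently and all communication passes through $W$, and they left it open. The underlying question is:

> *If the agents can communicate only through a given mixing matrix, must they pay for its spectral gap?*

With one designated agent, they need not. We first identify the feasible triples $(n,D,\tau)$ and prove lower bounds for them. We then let the agents speak one distance layer at a time and rescale their signals, which turns $W$ into an exact aggregation channel. Last, we show that this survives finite precision and fluctuating weights.

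### 1.1 Related Work

**Rates for a prescribed matrix.** Chebyshev acceleration gives the factor $\sqrt{\tau_W}$ for strongly convex [3] and deterministic nonconvex problems [5]. DeTAG [2] and MG-DSGD [4] obtain it, up to logarithms, for stochastic nonconvex problems. For directed graphs the known rates also involve the skewness of the Perron vector [6]. Recent analyses refine the spectral dependence of particular methods [7, 8]. Polynomials in $W$ can average exactly, with a number of rounds governed by a minimal polynomial, whose degree can be $n$ [9].

**Routing and finite-time averaging.** Gathering at a root and redistributing takes twice the graph radius when the weights can be redesigned in each round [10]. DeFacto [2] uses such a sequence of matrices. Tree-RGT [1] and Amelie SGD [11] use spanning trees, and [11] proves a graph-wise lower bound when only $f$ is smooth. All of these methods choose their own link weights, which the fixed-mixing model forbids.

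**Borrowed techniques.** Our protocol is elementary and combines known devices. Partial sums are split among several parents in sensor-network aggregation [12]. Inverting a channel gain measured by a pilot signal is standard in over-the-air computation [13]. Scheduling layers modulo three comes from radio networks [14], and modular quantization appears in decentralized training in [15]. The observation we add is that, although a sender cannot invert its separate gains to several receivers, inverting its total gain to one layer suffices. If $W$ is symmetric, this total can be measured through $W$ itself.

### 1.2 Main Contributions

The upper bounds assume one designated agent and knowledge of $n$, the diameter and the problem constants. The lower bounds concern zero-respecting methods and $\varepsilon^2\le c\Delta L$.

- **The diameter rate for every matrix.** In exact arithmetic, one product with $W$ per round attains the diameter benchmark for every irreducible nonnegative $W$ (Theorems 4.1 and 4.2). Only $f$ has to be smooth, and under that assumption the rate is optimal for each individual matrix.

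- **The fixed-mixing minimax problem.** We locate the feasibility threshold for $(n,D,\tau)$ up to constants (Theorem 2.1). Above a constant multiple of it, we solve the problem of [1] up to a factor $O(\log(6n/D))$. The solution is exact up to constants in three regimes, including $\tau\ge D^2$ (Theorem 4.3).

- **Precision and fluctuating weights.** For symmetric $W$ with additive errors, we prove upper and lower bounds in terms of the diameter of the graph of sufficiently large entries (Theorem 5.1). We also handle unknown symmetric weights that vary within a bounded ratio (Theorem 5.2).

| Method | Uses only $W$ | Network factor | Double-star, $\tau_W\asymp n^2$ | Reweighted path, $\tau_W\asymp n^3$ |
|---|---|---|---|---|
| DeTAG [2], MG-DSGD [4] | yes | $\sqrt{\tau_W}$ | $n$ | $n^{3/2}$ |
| DeFacto [2], Tree-RGT [1] | no | $D$ | $1$ | $n$ |
| **Layered rescaling** | **yes** | $D$ | $1$ | $n$ |

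*Table 1. Order of the network factor in the $\varepsilon^{-2}$ term of the round complexity, on two examples from [1]. Logarithms are omitted in the first row.*

### 1.3 Notation and Assumptions

**Graphs and matrices.** Let $n\ge2$ and $J=\mathbf 1\mathbf 1^\top/n$. The support graph of a nonnegative matrix $W$ has an arc $j\to i$ when $i\neq j$ and $W_{ij}>0$. The matrix is *irreducible* if this graph is strongly connected. A *mixing matrix* is irreducible, nonnegative, symmetric and doubly stochastic, and its inverse gap is $\tau_W=(1-\|W-J\|_2)^{-1}$. Following [1], $\mathsf P_{n,D,\tau}$ is the class of $n\times n$ mixing matrices with support diameter $D$ and $\tau_W\le\tau$. Logarithms are natural, and hidden constants are universal.

**Assumption 1 (Objectives).** Each $f_i$ is differentiable, $f$ is $L$-smooth, all agents start at $0$, and $f(0)-\inf f\le\Delta$.

**Assumption 2 (Oracles).** Each oracle call at agent $i$ uses a fresh independent sample and returns an unbiased estimate of $\nabla f_i$ with variance at most $\sigma^2\ge0$.

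Let $\mathsf I^+$ be the class of instances satisfying both assumptions. Let $\mathsf I\subset\mathsf I^+$ be the class used in [1], where every $f_i$ is $L$-smooth. Neither class bounds the differences $\nabla f_i-\nabla f$.

In one round, each agent makes at most $B$ oracle calls and then communicates once. The goal is an output $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$. We write
$$K:=\frac{\Delta L}{\varepsilon^2},\qquad N:=\frac{\sigma^2}{B\varepsilon^2},$$
and assume $K\ge1$. The diameter benchmark is then $K(N/n+D)$.

### 1.4 Organization of the Paper

Section 2 describes the feasible parameters, and Section 3 gives the algorithm classes and lower bounds. Section 4 presents the method and the minimax theorem. Section 5 treats inexact mixing, and Section 6 concludes. The proofs are in the appendices.

## 2 Feasible Diameters and Inverse Spectral Gaps

A minimax statement over $\mathsf P_{n,D,\tau}$ requires this class to be nonempty. The necessary condition in [1] is $\tau\ge(D-1)/\log n$, shown there to be tight for $D=\Theta(\log n)$. The next theorem gives the order of the threshold for all $n$ and $D$. Define
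$$\Lambda:=\log(6n/D),\qquad \ell_\star:=\max\{1,D/\Lambda\},\qquad C_1:=153600 .$$

**Theorem 2.1 (Feasibility threshold).** Let $1\le D\le n-1$.

(a) If $\tau<\ell_\star^2/36$, then $\mathsf P_{n,D,\tau}$ is empty.

(b) For each $\ell\in[\ell_\star,D]$, some matrix in $\mathsf P_{n,D,C_1\ell^2}$ has two sets of at least $n/2200$ agents each, at distance at least $\ell/3$ from one another.

*Proof.* See Appendix A.

Part (a) is the classical Chebyshev argument [16], applied to the two ends of a longest shortest path. The distant sets in part (b) will carry the hard instance.

## 3 Algorithm Classes and Lower Bounds

As in [1, 2], a method is *zero-respecting* if an agent uses a coordinate in its queries or messages only after that coordinate has been nonzero in one of its oracle answers or received vectors. The output uses only coordinates available to some agent. We exempt one coordinate so that it can carry scalar signals. The hard instances do not depend on it.

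We consider three nested classes of zero-respecting methods.

1. *Unrestricted methods* send arbitrary messages along the arcs of the support graph.
2. *Fixed-mixing methods* [1] communicate only through products with $W$.
3. *Single-product methods* use one such product per round, with one vector in $\mathbb R^p$ per agent.

With $n$ products per round, each agent could have a private channel and bypass $W$ trivially. We therefore prove the minimax upper bounds in the third class, using only linear operations to aggregate, and the lower bounds in the first. Let $\mathsf T^{\rm mix}_\varepsilon(n,D,\tau)$ be the minimax number of rounds of fixed-mixing methods over $\mathsf P_{n,D,\tau}$ and $\mathsf I$.

**Lemma 3.1 (Lower bounds).** There are universal constants $c,C>0$ such that the following statements hold for unrestricted zero-respecting methods on any directed graph. Let $A_0,A_1$ be disjoint nonempty sets such that every path from $A_0$ to $A_1$ has length at least $r$.

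(a) If $K\ge C$, the class $\mathsf I$ requires $cKN/n$ rounds.

(b) If $|A_0|,|A_1|\ge\alpha n$ and $\alpha K\ge C$, the class $\mathsf I$ requires $c\alpha Kr$ rounds.

(c) If $K\ge C$, the class $\mathsf I^+$ requires $cKr$ rounds.

*Proof.* See Appendix B. The argument is the standard one from [2, 11, 17, 18].

## 4 Layered Rescaling

### 4.1 Exact Averaging through the Matrix

Call the designated agent $1$. Let $h_i$ be the distance from $1$ to $i$, and $h_i'$ the distance from $i$ to $1$. For agents other than $1$, define
$$c_i:=\sum_{j:\,h_j=h_i-1}W_{ij},\qquad c_j':=\sum_{i:\,h_i'=h_j'-1}W_{ij}.\tag{2}$$
Both numbers are positive. For symmetric $W$, we have $h'=h$ and $c'=c$.

**Algorithm 1 (Layered averaging of $v_1,\dots,v_n$).** Agents not told to send supply zero. Agents not told to listen discard their reading.

1. *Calibration (once, for symmetric $W$).* Agent 1 sets $h_1=0$. In round $k=1,\dots,D$, agents with $h_j=k-1$ send the scalar $1$. An unassigned agent $i$ with a positive reading sets $h_i=k$ and stores the reading as $c_i$.
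2. *Inward sweep.* Set $z_i=v_i$. For $k=D,\dots,1$, agents with $h'_j=k$ send $z_j/c_j'$, and agents with $h_i'=k-1$ add their reading to $z_i$.
3. *Outward sweep.* Agent 1 divides $z_1$ by $n$. For $k=1,\dots,D$, agents with $h_j=k-1$ send $z_j$, and agents with $h_i=k$ set $z_i$ to their reading divided by $c_i$.

For nonsymmetric $W$, calibration is replaced by giving agent $i$ the four numbers $h_i,h_i',c_i,c_i'$.

**Theorem 4.1 (Exact averaging).** Let $W$ be irreducible and nonnegative, with support diameter $D$. In exact arithmetic, the two sweeps give every agent $\frac1n\sum_jv_j$ in $2D$ single-product rounds. If $W$ is symmetric, calibration takes $D$ rounds and requires no knowledge of $W$ or of any agent's neighbors.

*Proof.* See Appendix C.1.

Exact averaging needs at least $D$ rounds under any protocol. Theorem 4.1 also runs any centralized first-order method at $2D$ communication rounds per gradient. For a $\mu$-strongly convex objective with exact gradients, Nesterov's method then takes $O(D\sqrt{L/\mu}\log(1/\varepsilon))$ rounds to reach relative accuracy $\varepsilon$. This is the rate obtained in [3] by spanning-tree communication.

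### 4.2 Convergence Guarantees

**Algorithm 2.** Set $S=\lceil8K\rceil$, $b=\max\{1,\lceil576N/n\rceil\}$, $\gamma=\varepsilon/(2L)$ and $x_0=0$. For $k=0,\dots,S-1$:

1. Each agent averages $bB$ oracle answers at $x_k$.
2. The agents compute the mean $g_k$ of these vectors by Algorithm 1.
3. Each agent sets $x_{k+1}=x_k-\gamma g_k/\|g_k\|$, with no move if $g_k=0$.

Agent 1 outputs $x_k$ for a uniformly random $k<S$. Each agent stores $O(1)$ vectors.

**Theorem 4.2 (Optimal rate for every matrix).** Let $W$ be irreducible and nonnegative, with support diameter $D$. In exact arithmetic, Algorithm 2 achieves $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ on every instance in $\mathsf I^+$ within
$$D+S(b+2D)=O\Big(\frac{\Delta L\sigma^2}{nB\varepsilon^4}+\frac{\Delta LD}{\varepsilon^2}\Big)$$
rounds. If $K$ exceeds a universal constant, every unrestricted zero-respecting method on the same graph needs this order of rounds over $\mathsf I^+$.

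*Proof.* See Appendix C.2.

We now return to the smaller class $\mathsf I$ and the problem posed in [1].

**Theorem 4.3 (Fixed-mixing minimax complexity).** There are universal constants $c,C,K_0>0$ such that, for $1\le D\le n-1$, $\tau\ge C_1\ell_\star^2$ and $K\ge K_0$,
$$cK\Big(\frac Nn+\min\{D,\sqrt\tau\}\Big)\le\mathsf T^{\rm mix}_\varepsilon(n,D,\tau)\le C\min\Big\{K\Big(\frac Nn+D\Big),\ K(N+\sqrt\tau)+D\Big\}.$$
The upper bound is attained by single-product methods that know only $n,D,\tau$ about $W$. The two sides differ by a factor $O(\Lambda)$. Moreover,
$$\mathsf T^{\rm mix}_\varepsilon(n,D,\tau)=\Theta\Big(\frac{\Delta L\sigma^2}{nB\varepsilon^4}+\frac{\Delta L\min\{D,\sqrt\tau\}}{\varepsilon^2}\Big)$$
in each of the following cases:

1. $\tau\ge D^2$;
2. $N\ge nD$;
3. $N\le\sqrt\tau$ and $K\ge\Lambda$, which includes exact gradients at high accuracy.

*Proof.* See Appendix C.3.

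Thus the order of the minimax complexity stops growing once $\tau$ reaches the order of $D^2$. This is consistent with the spectral lower bounds in [2, 3, 4], whose hard graphs have diameter of order $\sqrt\tau$.

**Remark 4.1 (The designated agent).** For symmetric $W$, private randomness can select this agent. Each agent draws $\lceil\log_2(n^2/\delta)\rceil$ bits. For each position in turn, the remaining candidates with bit 1 flood a positive scalar for $D$ rounds, and candidates with bit 0 withdraw if they hear it. With probability at least $1-\delta$ the strings are distinct, so one candidate remains.

### 4.3 One Update per Round

Algorithm 2 alternates sampling and communication, whereas Tree-RGT updates in every round. That feature can be kept at the cost of a constant number of products.

**Proposition 4.4 (Tree-RGT without a tree).** Let $W$ be a mixing matrix. After calibration, six simultaneous products with $W$ per round reproduce the root iterates of Tree-RGT exactly, sample by sample. Hence the convergence theorem of [1, Section 4.4], including its $O(nD^2)$ transient, holds for a fixed-mixing method under the same assumptions.

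*Proof.* See Appendix C.4.

## 5 Robustness Analysis

Algorithm 1 divides by weights that may be small, and it relies on their staying constant. This section quantifies both requirements.

### 5.1 Finite Precision

In the *$\eta$-noisy model*, transmitted vectors must satisfy $\|y_j\|_\infty\le1$. Agent $i$ reads $\sum_jW_{ij}y_j+e_i$, where an adversary chooses $e_i$ with $\|e_i\|_\infty\le\eta$. This models mixing with about $\log_2(1/\eta)$ reliable bits. Local computation remains exact.

Let $D_\theta\in[1,\infty]$ be the diameter of the graph of links with $W_{ij}\ge\theta$.

**Theorem 5.1 (Rounds and precision).** Let $W$ be a mixing matrix. Consider $\mathsf I^+$ in dimension $p$, in the $\eta$-noisy model with $\eta>0$.

(a) Suppose $\theta\ge2^{14}n^3\sqrt p\,K\eta$ and $D_\theta<\infty$. A single-product method that knows $\theta$ and $D_\theta$, but not $W$, needs $O(K(N/n+D_\theta))$ rounds.

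(b) Suppose $K$ exceeds a universal constant and $p\ge K$. Every zero-respecting fixed-mixing method needs $\Omega(K(N/n+D_{\eta/n}))$ rounds.

*Proof.* See Appendix D.2.

The two thresholds are $O(\log(npK))$ bits apart. Metropolis weights are $\Omega(1/n)$, so with these weights $O(\log(npK))$ bits give the diameter rate on every graph. The lazy reweighting $(1-\delta)I+\delta W$ of a positive semidefinite $W$ multiplies $\tau_W$ by $1/\delta$ [1]. In part (a), it costs $\log_2(1/\delta)$ more bits and no more rounds.

### 5.2 Fluctuating Weights

**Theorem 5.2 (Unknown changing weights).** Let $W$ be a mixing matrix with support diameter $D$. Suppose that round $t$ applies, in exact arithmetic, an adversarial mixing matrix $W^{(t)}$ with
$$W_{ij}/\kappa\le W^{(t)}_{ij}\le W_{ij}\qquad(i\ne j).$$
The agents know $\kappa\ge1$ but none of the matrices. With one vector in $\mathbb R^{p+1}$ per agent and round, they solve every instance in $\mathsf I^+$ in
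$$O\Big(K\Big[\frac Nn+\kappa^2\big(D+\log(npK)\big)\Big]\Big)$$
rounds.

*Proof.* See Appendix D.3.

## 6 Conclusion

Once one agent is designated, communicating only through a fixed mixing matrix suffices to attain the diameter benchmark. In the minimax problem of You and Pu, the gap budget affects the order of the complexity only when $\tau=O(D^2)$, and then by at most a logarithmic factor. For symmetric matrices, small weights affect the precision that the mixing operation must have.

Two gaps remain. Outside the three cases of Theorem 4.3, our bounds can differ by a factor $O(\log(6n/D))$. The lower bound also does not cover the range $\ell_\star^2/36\le\tau<C_1\ell_\star^2$, where the class may be empty.

## Appendix A. Proof of Theorem 2.1

We first recall Chebyshev acceleration. Suppose $\tau_W\le\tau$ and $\tau>1$. Put $\lambda=1-1/\tau$ and $P_k(z)=T_k(z/\lambda)/T_k(1/\lambda)$, where $T_k$ is the Chebyshev polynomial. Since $1/\lambda\ge1+1/\tau\ge\cosh(1/\sqrt\tau)$,
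$$P_k(1)=1,\qquad\|P_k(W)-J\|_2\le 1/T_k(1/\lambda)\le2e^{-k/\sqrt\tau}.\tag{3}$$

**Part (a).** Let $W\in\mathsf P_{n,D,\tau}$, so that $\tau\ge1$. If $\tau=1$, then $W=J$ and $D=\ell_\star=1$. Assume $\tau>1$.

Take a shortest path of length $D$, and let $A,A'$ be its first and last $m=\lfloor D/3\rfloor+1$ vertices. Their distance exceeds $k=\lceil D/3\rceil-1$. Hence
$$0=\mathbf 1_A^\top P_k(W)\mathbf 1_{A'}\ge m^2/n-2me^{-k/\sqrt\tau}.$$
Since $m\ge D/3$, this gives $k\le\Lambda\sqrt\tau$. As $\Lambda>1$, we obtain $D\le3k+3\le6\Lambda\sqrt\tau$. Together with $\tau\ge1$, this shows $\tau\ge\ell_\star^2/36$.

**Part (b).** We use a path whose vertices are replaced by cliques of geometrically growing size.

*Layer sizes.* Let $\pi_k\propto e^{k/\ell}$, $0\le k\le D$, be a probability vector. Because $\ell\ge1$ and $e^{D/\ell}\le6n/D$,
$$\sum_{j\le k}\pi_j\le2\ell\pi_k,\qquad n\pi_k\ge\frac{ne^{-D/\ell}}{D+1}\ge\frac1{12}.\tag{4}$$
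Round the numbers $(n-D-1)\pi_k$ up or down to integers $m_k$ with sum $n-D-1$. Set $n_k=1+m_k$, so that $\sum_kn_k=n$. We claim that
$$n\pi_k/48\le n_k\le25n\pi_k.\tag{5}$$
The upper bound follows from $n_k\le2+n\pi_k$ and (4). If $n\ge2(D+1)$, then $n_k\ge n\pi_k/2$. Otherwise $n<4D$, so $\pi_k\le24/(D+1)$ and $n\pi_k\le48\le48n_k$.

*The matrix.* Give layer $k$ exactly $n_k$ agents. Join any two agents of layer $k$ with weight $1/(4n_k)$. Join every agent of layer $k$ to every agent of layer $k+1$ with weight $1/(8\max\{n_k,n_{k+1}\})$. Put the remaining mass on the diagonal. The support has diameter $D$. The diagonal entries are at least $1/2$, so $W$ is positive semidefinite.

*The gap.* A vector supported on one layer and summing to zero is an eigenvector with eigenvalue at most $3/4$. It remains to consider $x\perp\mathbf 1$ that is constant on layers. Let $g_k$ be its value on layer $k$ minus its value on layer $D$, and set
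$$V=\sum_k\pi_kg_k^2,\qquad E=\sum_{k<D}\pi_k(g_k-g_{k+1})^2 .$$
Summation by parts, (4), Cauchy–Schwarz and $\pi_k\le\pi_{k+1}$ give
$$V=\sum_{k<D}(g_k^2-g_{k+1}^2)\sum_{j\le k}\pi_j\le2\ell\sum_{k<D}\pi_k|g_k-g_{k+1}|(|g_k|+|g_{k+1}|)\le4\ell\sqrt{EV}.$$
Thus $V\le16\ell^2E$. By (5),
$$\|x\|^2\le\sum_kn_kg_k^2\le25nV,\qquad x^\top(I-W)x=\sum_{k<D}\frac{\min\{n_k,n_{k+1}\}}8(g_k-g_{k+1})^2\ge\frac{nE}{384}.$$
Therefore $\tau_W\le25\cdot16\cdot384\,\ell^2=C_1\ell^2$.

*Distant sets.* Let $m=\lfloor\ell/3\rfloor$ and $s=\lceil\ell\rceil\le\min\{D,2\ell\}$. Take the layers $D-m,\dots,D$ as one set and the layers $D-s,\dots,D-s+m$ as the other. Their distance is $s-2m\ge\ell/3$. Each set has at least $\ell/3$ layers, all with $\pi_k\ge e^{-2}\pi_D\ge e^{-2}/(2\ell)$. By (5), each contains at least $n/(288e^2)\ge n/2200$ agents. ∎

## Appendix B. Proof of Lemma 3.1

We use the chain function of Carmon et al. [17], with the constants in [18, Lemma 2]. For each $d$, it has the form $F=\sum_{j=1}^d\phi_j$ on $\mathbb R^d$ and satisfies the following.

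- The term $\phi_1$ depends only on $x_1$. For $j\ge2$, $\phi_j$ depends only on $(x_{j-1},x_j)$, and $\nabla\phi_j=0$ when $x_{j-1}=0$.
- The terms have universally bounded Hessians. So $F$, the sum $F_0$ of its odd terms and the sum $F_1$ of its even terms are $L_0$-smooth for a universal $L_0\ge1$.
- $F(0)-\inf F\le12d$ and $\|\nabla F\|_\infty\le23$.
- $\|\nabla F(x)\|\ge1$ whenever $x_d=0$.

Take $\alpha=1$ in parts (a) and (c), and put
$$s=\frac{4L_0\varepsilon}{\alpha L},\qquad d=\Big\lfloor\frac{\alpha K}{192L_0}\Big\rfloor,\qquad f(x)=4\varepsilon sF(x/s).$$
Then $f$ is $\alpha L$-smooth, $f(0)-\inf f\le\Delta$, and $\|\nabla f(x)\|\ge4\varepsilon$ whenever $x_d=0$. For large $C$, we have $d\ge2$ and $d=\Omega(\alpha K)$.

**Parts (b) and (c).** For $a\in\{0,1\}$, give each agent in $A_a$ the function $\frac n{|A_a|}4\varepsilon sF_a(x/s)$. Give the other agents zero, and use exact oracles. The average is $f$, and in part (b) every $f_i$ is $L$-smooth.

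The coordinates become available in increasing order. An agent outside $A_0$ can first obtain coordinate $2j-1$ only from a message. Coordinate $2j$ first appears when an agent in $A_1$ queries a point with $x_{2j-1}\ne0$. So at least $r$ rounds separate the first appearances of these two coordinates, and the output has $x_d=0$ before round $r\lfloor d/2\rfloor$.

**Part (a).** Assume $\sigma>0$ and set all $f_i=f$. Let $q=\min\{1,(92\varepsilon)^2/\sigma^2\}$. Suppose the last nonzero coordinate of the query has index $j$, with $j=0$ at the origin. The oracle returns $\nabla f$ with coordinate $j+1$, if it exists, multiplied by $\xi/q$, where $\xi\sim\mathrm{Bernoulli}(q)$. It is unbiased, with variance at most $(92\varepsilon)^2(1-q)/q\le\sigma^2$.

Each call raises the largest index available in the network by at most one, and does so with probability at most $q$. If $nBTq\le d/2$, Markov's inequality shows that after $T$ rounds the output has $x_d=0$ with probability at least $1/2$. Then $\mathbb E\|\nabla f(\hat x)\|\ge2\varepsilon$. Hence $T>d/(2nBq)=\Omega(KN/n)$. ∎

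## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 4.1

In inward round $k$, the readings of the listening layer add up to
$$\sum_{i:\,h_i'=k-1}\ \sum_{j:\,h_j'=k}W_{ij}\frac{z_j}{c_j'}=\sum_{j:\,h_j'=k}z_j,$$
by (2). By downward induction, the vectors in layer $k-1$ then sum to $\sum_{j:h_j'\ge k-1}v_j$. For $k=1$, agent 1 holds the total.

In outward round $k$, all senders hold the mean $\bar v$ by induction. A listener $i$ therefore reads $c_i\bar v$ and recovers $\bar v$.

In calibration round $k$, nonnegativity implies that an unassigned agent has a positive reading exactly when it has a neighbor in layer $k-1$. This is breadth-first search, and the reading equals $c_i$. ∎

### C.2 Proof of Theorem 4.2

We use a standard inequality for normalized steps [19]. For $g\ne0$ and any $a$,
$$\langle a,g/\|g\|\rangle\ge\|g\|-\|g-a\|\ge\|a\|-2\|g-a\|.$$
Smoothness of $f$ then gives
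$$f(x_{k+1})\le f(x_k)-\gamma\|\nabla f(x_k)\|+2\gamma\|g_k-\nabla f(x_k)\|+L\gamma^2/2,$$
which also holds when $g_k=0$. Suppose that
$$\mathbb E\|g_k-\nabla f(x_k)\|\le\varepsilon/4\quad\text{for all }k.\tag{6}$$
Summing over $k$ yields
$$\frac1S\sum_{k<S}\mathbb E\|\nabla f(x_k)\|\le\frac\Delta{\gamma S}+\frac\varepsilon2+\frac{L\gamma}2\le\varepsilon .$$
By Theorem 4.1 and Assumption 2, the left side of (6) is at most $\sigma/\sqrt{nbB}\le\varepsilon/24$. Each iteration takes $b+2D$ rounds. All operations on vectors are linear combinations, so the method is zero-respecting.

For the lower bound, use Lemma 3.1(a), and Lemma 3.1(c) with two single agents at distance $D$. ∎

### C.3 Proof of Theorem 4.3

**Lower bound.** Apply Theorem 2.1(b) with $\ell=\min\{D,\sqrt{\tau/C_1}\}\in[\ell_\star,D]$. Then use Lemma 3.1(a) and (b), with $\alpha=1/2200$ and $r=\ell/3$.

**Upper bounds.** The first is Theorem 4.2. For the second, we use gradient tracking with Chebyshev mixing, as in [2], and initialize the tracker exactly.

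Let $P=P_m(W)$ with $m=\lceil3\sqrt\tau\rceil$. By (3), $\|P-J\|_2\le1/10$. Let the rows of $G_k$ be minibatch gradients at the rows of $X_k$, collected over $\max\{1,\lceil6N\rceil\}$ rounds. Each row has variance at most $\varepsilon^2/6$. With $\gamma=1/(2L)$ and $S=\lceil8K\rceil$, run
$$X_{k+1}=P(X_k-\gamma Y_k),\qquad Y_{k+1}=P(Y_k+G_{k+1}-G_k),$$
starting from $X_0=0$ and $Y_0=JG_0$. Algorithm 1 computes $Y_0$. The row means satisfy $\bar x_{k+1}=\bar x_k-\gamma\bar y_k$, and $\bar y_k$ is the row mean of $G_k$.

Define $\nu^2=S\varepsilon^2/6$ and
$$e_x^2=\frac1n\sum_{k<S}\mathbb E\|(I-J)X_k\|_F^2,\qquad e_y^2=\frac1n\sum_{k<S}\mathbb E\|(I-J)Y_k\|_F^2,\qquad u^2=\sum_{k<S}\mathbb E\|\bar y_k\|^2 .$$
Both disagreements vanish at $k=0$. Minkowski's inequality and smoothness of the $f_i$ give
$$e_x\le\tfrac1{10}(e_x+\gamma e_y),\qquad e_y\le\tfrac1{10}\big(e_y+2Le_x+\gamma Lu+2\nu\big).$$
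It follows that $Le_x\le e_y/18$ and $e_y\le u+\nu$. Therefore
$$\sum_{k<S}\mathbb E\|\bar y_k-\nabla f(\bar x_k)\|^2\le(Le_x+\nu)^2\le u^2/2+3\nu^2 .$$
Insert this in the sum of the descent inequalities
$$f(\bar x_{k+1})\le f(\bar x_k)-\tfrac\gamma2\|\nabla f(\bar x_k)\|^2-\tfrac\gamma4\|\bar y_k\|^2+\tfrac\gamma2\|\bar y_k-\nabla f(\bar x_k)\|^2 .$$
The terms in $u^2$ cancel, leaving
$$\frac1S\sum_{k<S}\mathbb E\|\nabla f(\bar x_k)\|^2\le\frac{4L\Delta}S+\frac{\varepsilon^2}2\le\varepsilon^2 .$$
Agent 1 announces a uniform index $k<S$ at the start, and a final call to Algorithm 1 computes $\bar x_k$. Jensen's inequality gives the required accuracy. The total is $O(K(N+\sqrt\tau)+D)$ single-product rounds.

**Comparison.** Since $\min\{D,\sqrt\tau\}\ge\ell_\star\ge D/\Lambda$, the first upper bound is within $O(\Lambda)$ of the lower bound. In cases 1 and 2 it is within a constant. In case 3 we may assume $\sqrt\tau<D$. Then $D\le\Lambda\sqrt\tau\le K\sqrt\tau$, so the second upper bound is $O(K\sqrt\tau)$. ∎

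### C.4 Proof of Proposition 4.4

In matrix form [1, Section 4.3], Tree-RGT is
$$X^{t+1}=RX^t-\gamma e_1m_t^\top,\qquad Y^{t+1}=R^\top Y^t+G^{t+1}-G^t,\qquad Y^0=G^0 .$$
Here $R$ is the parent matrix of a shortest-path tree, and the momentum $m_t$ is determined by the first rows of $Y^0,\dots,Y^t$.

Consider any row-stochastic $R$ with $R_{11}=1$ whose row $i\ne1$ is supported on layer $h_i-1$. By induction, row $i$ of $X^t$ equals the root iterate at time $\max\{t-h_i,0\}$. Also, $R^ke_1$ is the indicator of $\{i:h_i\le k\}$. With $G^{-1}=0$, the first row of $Y^t$ is
$$\sum_{s\le t}(R^{t-s}e_1)^\top(G^s-G^{s-1}).$$
By induction on $t$, all such matrices $R$ give the same root iterates.

Choose $R_{ij}=W_{ij}/c_i$ for $h_j=h_i-1$, and index three channels modulo 3. To compute $RX$, agent $j$ sends $x_j$ on channel $h_j$. Agent $i\ne1$ reads channel $h_i-1$ and divides by $c_i$. To compute $R^\top Y$, use three more channels. Agent $j\ne1$ sends $y_j/c_j$ on channel $h_j$, and agent $i$ reads channel $h_i+1$.

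Neighbors differ by at most one layer, so each reading contains only the intended layer. The root applies $R_{11}=1$ locally. ∎

## Appendix D. Proofs for Section 5

### D.1 Reduction to Modular Sums

**Lemma D.1.** There is an integer $Q\le435n\sqrt p\,K$ such that Algorithm 2 keeps its guarantee if each averaging step is implemented by giving all agents the sum modulo $Q$ of $n$ vectors in $\{0,\dots,Q-1\}^p$.

*Proof.* Set $\rho=\varepsilon/(12\sqrt p)$, $M=\lceil24n\sqrt p\,S\rceil$ and $Q=2M+1$. The bound on $Q$ follows from $S\le9K$.

Agent $i$ rounds its minibatch gradient to a nearest point $\rho a_i$ with $a_i\in\mathbb Z^p$, and supplies $a_i\bmod Q$. The vector $\tilde g=\frac\rho n\sum_ia_i$ satisfies
$$\mathbb E\|\tilde g-\nabla f(x_k)\|\le\varepsilon/24+\rho\sqrt p/2=\varepsilon/12 .$$
The agents let $g_k$ be $\rho/n$ times the representative of the modular sum in $[-M,M]^p$.

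Put $H=\rho M/(2n)\ge\varepsilon S$. Since steps have length at most $\gamma$,
$$\|\nabla f(x_k)\|\le\sqrt{2L\Delta}+L\gamma S\le\varepsilon S\le H .$$
In a coordinate where $|\tilde g|\le2H$, the vectors $g_k$ and $\tilde g$ agree. In any other coordinate, the error of $\tilde g$ is at least $H$, and the error of $g_k$ is at most $3H$. Hence $\|g_k-\nabla f(x_k)\|\le3\|\tilde g-\nabla f(x_k)\|$, which gives (6). ∎

### D.2 Proof of Theorem 5.1

**Part (a).** The hypothesis implies $\eta\le\theta/(32n^2Q)$. We compute the modular sum exactly in $2D_\theta$ rounds, arguing one coordinate at a time.

*Calibration.* Run calibration for $D_\theta$ rounds, but let an agent join a layer only if its reading $\hat c_i$ is at least $\theta/2$. Call the resulting layers $V_k$. An agent linked to $V_{k-1}$ with weight at least $\theta$ is assigned by round $k$, so all agents are assigned. For $i\in V_k$, the true gain $c_i=\sum_{j\in V_{k-1}}W_{ij}$ satisfies
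$$|c_i/\hat c_i-1|\le\delta:=2\eta/\theta .$$

*Inward sweep.* Let $\beta=\theta/(4nQ)$. Senders transmit $\beta z_j/\hat c_j$, and listeners add their reading divided by $\beta$. Let $Z_k=\sum_{j\in V_k}|z_j|$ at the time when $V_k$ sends. Symmetry and $\eta/\beta\le1$ give
$$Z_{k-1}\le Q|V_{k-1}|+(1+\delta)Z_k .$$
Since $(1+\delta)^n\le2$, downward induction yields $Z_k\le2nQ$. Thus every transmission has magnitude at most $1$, as required.

Round $k$ changes the running total by at most $\delta Z_k+|V_{k-1}|\eta/\beta$. There are fewer than $n$ rounds, so the error at agent 1 is at most
$$2n^2Q\delta+n\eta/\beta=8n^2Q\eta/\theta\le1/4 .$$
Agent 1 rounds to the exact integer sum and takes its residue $s\in\{0,\dots,Q-1\}$.

*Outward sweep.* Senders transmit $s/Q$. A listener multiplies its reading by $Q/\hat c_i$ and obtains $s$ with error at most $4Q\eta/\theta<1/2$. It rounds before forwarding. Lemma D.1 completes the proof.

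**Part (b).** Let the adversary choose $e_i=-\sum_{j\ne i:\,W_{ij}<\eta/n}W_{ij}y_j$, which satisfies $\|e_i\|_\infty\le\eta$. The method then runs on the graph of links with weight at least $\eta/n$. Apply Lemma 3.1(a) and (c) to that graph. The hard instances use $d+1\le K\le p$ coordinates. If the graph is disconnected, Lemma 3.1(c) holds for every $r$, so no finite number of rounds suffices. ∎

### D.3 Proof of Theorem 5.2

All the matrices have the same support. Calibration therefore finds the layers $h_i$, together with readings $\hat c_i$. The current gain $c_i(t)=\sum_{j:h_j=h_i-1}W^{(t)}_{ij}$ satisfies $c_i(t)/\hat c_i\in[1/\kappa,\kappa]$.

Start with the nonnegative integer vectors $z_j$ from Lemma D.1. In round $t$, with congruences modulo 3:

- Each agent $j\ne1$ with $h_j\equiv t$ sends $(z_j/(\kappa\hat c_j),\,0)$.
- Each agent $i$ with $h_i\equiv t-1$ sends $(0,\,1)$ and adds the vector part of its reading to $z_i$.
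- Each agent $j$ of the first kind reads $c_j(t)$ in the last coordinate. It multiplies $z_j$ by $1-q_j(t)$, where $q_j(t)=c_j(t)/(\kappa\hat c_j)\in[\kappa^{-2},1]$.

By symmetry of $W^{(t)}$, layer $h_j-1$ receives exactly $q_j(t)z_j$ from $j$ in total. So $\sum_jz_j$ is conserved, and all entries stay nonnegative.

Fix a coordinate and let $\Phi=\sum_{j\ne1}2^{h_j}z_j$. Initially $\Phi\le2^DnQ$. Mass never moves away from agent 1. During any three consecutive rounds, at least a fraction $\kappa^{-2}$ of the mass initially held by each other agent moves one layer closer. Thus $\Phi$ contracts by the factor $1-1/(2\kappa^2)$ every three rounds.

After $3\lceil2\kappa^2(D+\log(4nQ))\rceil$ rounds, the mass outside agent 1 is at most $\Phi\le1/4$. Agent 1 then rounds to the exact sum $s$.

In the outward sweep, senders transmit $(s,1)$. A listener reads $(c_i(t)s,\,c_i(t))$ and divides to recover $s$. Lemma D.1 gives the stated bound. ∎
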